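# Learning languages from tagged examples without dependencies: unambiguous, lexically separated grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Besombes and Marion learn reversible dependency grammars from dependency trees. We do without the trees: examples are random sentences whose words carry part-of-speech tags. The target is any projective lexical dependency grammar that is unambiguous on tag strings and lexically separated. Separation means that two productions with the same tag, or the left and right uses of one production, choose their words with distributions at least $\gamma$ apart.

Suppose that each production occurs in a tag string of probability at least $\mu$ and length at most $\ell$. From $\tilde O(\mu^{-5}(\ell^2+\gamma^{-2}))$ sentences, in time polynomial in their length, we identify with high probability the exact tag language and the production used by every word of every sentence. Every unambiguous context-free language without the empty word is the tag language of such a grammar. A variant, polynomial for fixed $\ell$, allows ambiguity if the word distributions are linearly independent and each production has one short unambiguous occurrence. Text does not always determine the dependencies, but one annotated sentence per production then does.

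## 1. An identification paradigm without trees

Besombes and Marion (2002) divide communication into two tiers. Jean builds a dependency tree, then flattens it into a phrase. Marie must undo both steps. Their algorithm infers the grammar from the trees, provided that it is reversible, and leaves the recovery of the trees to a parser. But a parser needs a grammar, which is what Marie lacks.

We ask what she can learn efficiently from phrases alone. Identification of all context-free languages from arbitrary text is impossible (Gold, 1967), so we let Jean speak at random. Marie knows the part of speech of each word. She receives no tree and no negative example, and she asks no question.

She relies on the fact that different constructions prefer different words. Consider a tag string that she has heard many times. If it has one derivation, the words heard at a given position reveal the production used there. She can thus label frequent sentences with anonymous names of productions. The names say nothing about the arguments of a production, and they are available for only finitely many sentences.

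The main work is to generalize from these sentences. Theorem 7 shows that if every production occurs in a labelled sentence of cost at most $T$, then the labelled sentences of cost at most $5T$ yield a grammar for all the others in polynomial time. The cost may be the length. The factor 5 does not depend on the grammar, and the theorem assumes neither reversibility nor unambiguity. Theorems 9 and 10 apply it to tagged text, under the hypotheses announced above. Corollary 11 recovers the trees from a few annotations.

## 2. Stochastic lexical dependency grammar

A *lexical dependency grammar* (LDG), in the sense of Gaifman (1965), is a tuple $\Gamma=\langle\Sigma,N,P,S\rangle$ with productions

$$\sigma:\quad X\to U_1\dots U_p\;a\;V_1\dots V_q\qquad(a\in\Sigma,\ X,U_i,V_j\in N).$$

The elements of $\Sigma$ are *tags*. The head $a$ governs the heads of the $U_i$ and $V_j$. A terminal dependent can be replaced by a new non-terminal. We assume that every production occurs in a complete derivation.

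The grammar is *oriented* if $N$ is partitioned into *left* and *right* symbols, every $U_i$ is left, every $V_j$ is right, and $S$ is a right symbol that occurs in no right-hand side. Any LDG becomes oriented if we make a left, a right and a root copy of its productions and discard the useless ones. This changes neither its trees nor its ambiguity. **All grammars below are oriented, and all hypotheses refer to the oriented grammar.**

We write derivations as strings over $P$. An *$X$-phrase* with head $\sigma$ is a string $x_1\dots x_p\,\sigma\,x'_1\dots x'_q$, where $\sigma$ is as above, $x_i$ is a $U_i$-phrase and $x'_j$ is a $V_j$-phrase. A *reading* is an $S$-phrase, and $L$ is the set of readings. Replacing each production by its tag maps $L$ onto the *tag language*.

In a *stochastic* LDG, each production has a probability $\pi(\sigma)>0$, and the products $\Pr(w)=\prod_i\pi(w_i)$ form a distribution on $L$. There is a finite set $W$ of words, each with one visible tag. Each production $\sigma$ has a distribution $D_\sigma$ on the words of its tag. An example is obtained by drawing a reading $w$ and then, independently for each $i$, a word from $D_{w_i}$.

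Our main hypotheses are the following.

**H1** (unambiguity) Distinct derivations have distinct tag strings.

**H2** (separation) If $\sigma\ne\tau$ have the same tag, then $\|D_\sigma-D_\tau\|_\infty\ge\gamma>0$.

**H3** (witnesses) Every production occurs in a reading $w$ with $\Pr(w)\ge\mu$ and $|w|\le\ell$.

Every grammar satisfies H3 for some $\mu$ and $\ell$, although $1/\mu$ need not be polynomial in its size. H2 is generic when each tag has at least two words. Indeed, fix a word $z$ of each tag, and suppose that the numbers $D_\sigma(z)$ are independent, with densities at most $K$. A union bound gives H2 with $\gamma=\delta/(K|P|^2)$, except with probability $\delta$.

An unambiguous context-free language without the empty word has an unambiguous grammar in Greibach normal form (Harrison, 1978). This is an LDG, so every such language is the tag language of a grammar satisfying H1–H3.

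**Example 1.** With tags $d,n,v,r,a$ for determiner, noun, verb, adverb and adjective, take

$$S\to X\,v\,Y,\quad X\to D\,n,\quad D\to d,\quad Y\to a\mid R\,a,\quad R\to r\mid R\,r.$$

The symbols $X,D,R$ are left and $Y$ is right. H2 asks, for instance, that adjectives with an adverb be distributed differently from adjectives without one.

## 3. Readings are reversible

We let productions act on *stacks*, which are strings over $N$ with the top on the right. For $\sigma$ as in Section 2, put

| | $\mathrm{pop}(\sigma)$ | $\mathrm{push}(\sigma)$ |
|---|---|---|
| $X$ left | $U_1\dots U_p$ | $X\,V_q\dots V_1$ |
| $X$ right | $X\,U_1\dots U_p$ | $V_q\dots V_1$ |

The stack $s\cdot\sigma$ is defined when $s=r\,\mathrm{pop}(\sigma)$, and it is then $r\,\mathrm{push}(\sigma)$. The action extends to strings. In Example 1, the reading of $d\,n\,v\,r\,a$ visits the stacks $S,\ SD,\ SX,\ Y,\ YR,\ \varepsilon$.

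We shall use four facts.

- The action is *injective*: $s\cdot x=s'\cdot x$ implies $s=s'$.
- A string $x$ that acts on some stack has a *type* $(\alpha,\beta)$: the stack $s\cdot x$ is defined exactly when $s=r\alpha$ for some $r$, and it then equals $r\beta$. This is because $x$ determines both how many symbols of $s$ are popped and what they are.
- No nonempty $x$ satisfies $\varepsilon\cdot x=\varepsilon$. Its first letter puts a left symbol at the bottom, and a letter that pops this symbol puts another left symbol there.
- The table keeps its form if we reverse strings and exchange pop with push and left with right. Each statement therefore has a *mirror* statement.

**Lemma 2.**

(a) *Let $V$ be right, and let $(rVt)\cdot x$ be defined. Either $x$ has a prefix $x'$ with $Vt\cdot x'=\varepsilon$, or $Vt\cdot x$ is defined and begins with a right symbol.*

(b) *Let $U$ be left, and let $s\cdot x=rUt$. Either $x$ has a suffix $x'$ with $\varepsilon\cdot x'=Ut$, or $s=rt'$ where $t'$ begins with a left symbol.*

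*Proof.* A right symbol can only occur in $\mathrm{pop}(\sigma)$ in first position. So, while the part of the stack above $r$ begins with a right symbol, no letter pops a symbol of $r$. A letter that pops that right symbol pushes only right symbols, possibly none. This gives (a), and (b) is its mirror. ∎

**Lemma 3.** *For $X$ left, $x$ is an $X$-phrase iff $\varepsilon\cdot x=X$. For $X$ right, $x$ is an $X$-phrase iff $X\cdot x=\varepsilon$. In particular, $L=\{w: S\cdot w=\varepsilon\}$.*

*Proof.* Phrases act as stated, by induction. For the converse we use induction on $|x|$, and by symmetry we take $X$ right.

Write $x=x'\sigma x''$, where $\sigma$ is the letter that pops the initial $X$. Then $\sigma$ has left-hand side $X$, and we have $\varepsilon\cdot x'=U_1\dots U_p$ and $V_q\dots V_1\cdot x''=\varepsilon$. Repeated use of Lemma 2(a) cuts $x''$ into strings that take $V_1,\dots,V_q$ in turn to $\varepsilon$. The remainder takes $\varepsilon$ to $\varepsilon$, so it is empty. Lemma 2(b) cuts $x'$ likewise. The induction hypothesis applies to the pieces. ∎

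A string of type $(\alpha,\beta)$ is *closed* if $\alpha$ has only right symbols and $\beta$ has only left symbols. A reading has type $(S,\varepsilon)$ and is closed.

A *window* is a factorization $uyv$ of a reading, where $y$ is closed, of type $(\alpha,\beta)$ say. We attach the following notions to it.

- Its *floor* is the stack $r$ such that $S\cdot u=r\alpha$.
- A *filler* is a string $f$ with $ufv\in L$. By injectivity, this means that $r\alpha\cdot f=r\beta$. The stacks *visited* by $f$ are those of this run, both ends included.
- A filler is *inner* if $\alpha\cdot f=\beta$, that is, if it never pops a symbol of the floor.
- An *inner loop* at the stack $rt$ is a nonempty string $m$ with $t\cdot m=t$.

An inner filler can replace $y$ in every reading. The other fillers depend on the surroundings of this occurrence. The next lemma tells them apart.

**Lemma 4.** *Every filler visits the floor. It is inner iff it does so exactly once.*

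*Proof.* Since $\beta$ has no right symbol, Lemma 2(a) gives a prefix $f_1$ of $f$ with $\alpha\cdot f_1=\varepsilon$. The rest of $f$ takes $r$ to $r\beta$. By Lemma 2(b), it has a suffix $f_2$ with $\varepsilon\cdot f_2=\beta$. We take $f_1$ or $f_2$ empty when $\alpha$ or $\beta$ is empty.

Thus $f=f_1mf_2$ with $r\cdot m=r$. If $f$ visits $r$ only once, then $m$ is empty and $f$ is inner. If an inner filler visited $r$ twice, a nonempty factor of it would take $\varepsilon$ to $\varepsilon$. ∎

## 4. The learning algorithm

In this section the input consists of

- positive rational *costs* $c(\sigma)$, extended additively to strings;
- a number $T$ such that every production occurs in a reading of cost at most $T$;
- the set $E=\{w\in L: c(w)\le 5T\}$.

The letters of $P$ are mere names, and the learner never sees a stack. She can nevertheless compare stacks. For $u_1v_1$ and $u_2v_2$ in $E$,

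$$S\cdot u_1=S\cdot u_2\iff u_1v_2\in E\ \text{ or }\ u_2v_1\in E.\tag{1}$$

If the stacks are equal, both crossed strings are readings, and their costs add up to at most $10T$. The converse follows from injectivity. A stack is therefore represented by a position in a member of $E$.

For each letter $\tau$, fix a cheapest reading $w_\tau$ that contains $\tau$, and *mark* one occurrence of $\tau$ in it. The algorithm maintains a factorization $w_\tau=u_\tau y_\tau v_\tau$ and a set $Z_\tau$ of stacks, subject to two invariants.

**I1** The factorization is a window, and $y_\tau$ contains the mark. We write $(\alpha_\tau,\beta_\tau)$ for the type of $y_\tau$ and $r_\tau$ for the floor.

**I2** $Z_\tau$ is the set of stacks visited by $y_\tau$ that have an inner loop of cost at most $2T$.

The learner does not know the floor, and uses $Z_\tau$ instead. A string $f$ *passes the test of $\tau$* if $u_\tau fv_\tau\in E$ and every stack that is visited by $y_\tau$, and visited at least twice by $f$, belongs to $Z_\tau$.

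**Lemma 5.** *Assume I1 and I2.*

(a) *A string that passes the test is an inner filler.*

(b) *An inner filler $f$ of cost at most $2T$ passes the test. So does any string obtained from $f$ by inserting one inner loop of cost at most $2T$.*

*Proof.* The floor is visited by $y_\tau$ and has no inner loop, so it is not in $Z_\tau$. Part (a) follows from Lemma 4.

In (b), the whole reading costs at most $5T$, so it is in $E$. A stack that is visited twice is either visited twice by $f$ or visited by the inserted loop. It therefore has an inner loop of cost at most $2T$, namely a factor of $f$ or a rotation of the inserted loop. ∎

Let $F_\sigma$ be the set of inner fillers of cost at most $2T$ of the window of $\sigma$. By Lemma 5, it can be computed from $E$.

Let $y$ be a factor of $w_\tau$ that contains the mark. We say that $y$ *occurs at $s$ in $F_\sigma$* if, for some $g_1yg_2\in F_\sigma$, the marked letter is read from the stack $s$ in the run of $u_\sigma g_1yg_2v_\sigma$.

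**Stage 0.** For each $\tau$, put $y_\tau=w_\tau$. Let $Z_\tau$ consist of the stacks $S\cdot y_1$ such that $w_\tau=y_1y_2$ and $y_1my_2\in E$ for some nonempty $m$ of cost at most $2T$.

**Stage n+1.** Look for $\sigma,\tau,s$ such that the marked letter $\tau$ alone occurs at $s$ in $F_\sigma$, but $y_\tau$ does not. If there are none, stop. Otherwise:

1. Take a longest factor $y$ of $y_\tau$ that contains the mark and occurs at $s$ in $F_\sigma$, say in $g_1yg_2$. Write $y_\tau=h_1yh_2$.
2. For each factorization $y=y_1y_2$, look for a nonempty $m$ of cost at most $2T$ such that $h_1y_1my_2h_2$ passes the test of $\tau$ and $g_1y_1my_2g_2$ passes the test of $\sigma$. Let $Z$ be the set of stacks $S\cdot u_\tau h_1y_1$ for which such an $m$ exists.
3. Replace the window of $\tau$ by $(u_\tau h_1)\,y\,(h_2v_\tau)$, and replace $Z_\tau$ by $Z$.

**Lemma 6.** *I1 and I2 hold after every stage.*

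*Proof.* At Stage 0 the floor is empty, every loop is inner, and both invariants hold.

Consider a later stage. Let $(\alpha,\beta)$ be the type of $y$, and write

$$\alpha_\tau\cdot h_1=d\,\alpha,\qquad \alpha_\sigma\cdot g_1=d'\alpha .$$

Let $e$ be the longest common suffix of $d$ and $d'$.

We claim that $e\beta$ has no right symbol. Otherwise $d\beta$ and $d'\beta$ have a common suffix $Vt$ with $V$ right. Now $d\beta\cdot h_2=\beta_\tau$ and $d'\beta\cdot g_2=\beta_\sigma$, and these two stacks have no right symbol. By Lemma 2(a), $h_2$ has a prefix $x$ and $g_2$ has a prefix $x'$ such that

$$Vt\cdot x=Vt\cdot x'=\varepsilon .$$

Replacing $x$ by $x'$ in $w_\tau$ gives a reading that contains $\tau$. Since $w_\tau$ is cheapest, $c(x)\le c(x')$. Replacing $x'$ by $x$ in $g_1yg_2$ therefore gives a member of $F_\sigma$, in which $yx$ occurs at $s$. As $x$ is nonempty, this contradicts the choice of $y$.

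The mirror argument shows that $e\alpha$ has no left symbol. It exchanges suffixes of $h_1$ and $g_1$ that have the same action, so the mark is still read from $s$.

It follows that $y$ is closed, which is I1. It also follows that $e$ is empty, since it has neither right nor left symbols.

The new floor is $r_\tau d$. Let $y=y_1y_2$ and $t=\alpha\cdot y_1$, and let $m$ be nonempty, of cost at most $2T$. If $t\cdot m=t$, then both strings of step 2 are obtained by inserting an inner loop, and they pass by Lemma 5(b).

Conversely, suppose that both pass. They are inner by Lemma 5(a), so injectivity gives $dt\cdot m=dt$ and $d't\cdot m=d't$. The type of $m$ is then $(t',t')$, where $t'$ is a suffix of both $dt$ and $d't$. Since $e$ is empty, $t'$ is a suffix of $t$. Hence $t\cdot m=t$, and I2 holds. ∎

Every stage shortens a window, so the process stops. Let $s_\sigma(i)$ be the stack reached from $S$ after $u_\sigma$ and the first $i$ letters of the final $y_\sigma$. The output is a context-free grammar $G$ with non-terminals $[\sigma,i,j]$, for $0\le i<j\le|y_\sigma|$, and the following rules.

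**G1** $[\sigma,i-1,i]$ rewrites to the $i$-th letter of $y_\sigma$.

**G2** $[\sigma,i,k]\to[\sigma,i,j]\,[\sigma,j,k]$.

**G3** $[\sigma,i,j]\to[\tau,i',j']$, if some $g_1y_\tau g_2\in F_\sigma$ is at the stack $s_\sigma(i)$ after $i'$ letters of $y_\tau$, and at the stack $s_\sigma(j)$ after $j'$ letters of $y_\tau$.

The start symbols are the $[\sigma,0,|y_\sigma|]$ such that $y_\sigma=w_\sigma$.

**Theorem 7.** *Let $\Gamma$ be any oriented LDG in which every production occurs in a reading of cost at most $T$. From the set $E$ of all readings of cost at most $5T$, the algorithm computes, in time polynomial in its input, a context-free grammar that generates exactly $L$.*

*Proof.* There are at most $\sum_\tau|w_\tau|$ stages. Every search ranges over a bounded number of members of $E$ and of positions in them, and stacks are compared by (1). So the time is polynomial.

*$G$ generates only readings.* Write $s_\sigma(i)=r_\sigma t_\sigma(i)$. We show by induction on derivations that every string $x$ derived from $[\sigma,i,j]$ satisfies

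$$t_\sigma(i)\cdot x=t_\sigma(j).$$

This is clear for G1 and G2. In G3 the filler is inner, so $\alpha_\sigma\cdot g_1=d\,\alpha_\tau$ for some $d$. Then $t_\sigma(i)=d\,t_\tau(i')$ and $t_\sigma(j)=d\,t_\tau(j')$, and the property is inherited. For a start symbol, it says that $S\cdot x=\varepsilon$.

*$G$ generates every reading.* First observe that $y_\tau$ contains a phrase $x_\tau$ whose head is the mark. Indeed, just after the mark, the stack ends with the right dependents $V_q\dots V_1$ of $\tau$. Since $\beta_\tau$ has no right symbol, Lemmas 2(a) and 3 show that phrases for $V_1,\dots,V_q$ follow the mark inside $y_\tau$. The mirror argument supplies the left dependents.

We now prove the following statement by induction on $|x|$, for all $\sigma,i,j$ and $X$ at once.

> If the factor of $y_\sigma$ between $i$ and $j$ is an $X$-phrase, then $[\sigma,i,j]$ derives every $X$-phrase $x$.

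Let $\tau$ be the head of $x$. Replace the factor of $y_\sigma$ by $x_\tau$. The result is an inner filler of cost at most $2T$. In it, $x_\tau$ leads from $s_\sigma(i)$ to $s_\sigma(j)$, and its head is read from some stack $s$.

Since the algorithm has stopped, $y_\tau$ occurs at $s$ in $F_\sigma$. The action is deterministic and injective, so in that occurrence too, $x_\tau$ leads from $s_\sigma(i)$ to $s_\sigma(j)$. Thus G3 gives $[\sigma,i,j]\to[\tau,i',j']$, where $i'$ and $j'$ are the ends of $x_\tau$ in $y_\tau$. Rules G1 and G2 cut this span into $\tau$ and the spans of its dependent phrases. By induction, these spans derive the dependent phrases of $x$.

Finally, let $\tau$ have left-hand side $S$, and write $w_\tau=ux_\tau v$. As $S$ is never pushed, $x_\tau$ pops the initial $S$. Both $u$ and $v$ then take $\varepsilon$ to $\varepsilon$, so they are empty. Hence $[\tau,0,|y_\tau|]$ is a start symbol, and it derives every reading. ∎

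When each tag heads only one production, readings are just tag strings. Such a *rigid* oriented grammar is thus learned without probabilities from its sentences of length at most $5\ell$, provided that each tag occurs in a sentence of length at most $\ell$.

**Example 8.** Comparing short contexts would not be enough. Consider the rigid grammar

$$S\to B\,a\mid b\,C_k,\qquad B\to B\,m\mid d_i\,C_i,\qquad C_i\to e_i,\qquad C_j\to f_j\,C_{j-1},$$

where $0\le i\le k$ and $1\le j\le k$. The strings $e_0$ and $e_0m$ have the same contexts of length at most $k$. Yet $bf_k\dots f_1e_0$ is a sentence and $bf_k\dots f_1e_0m$ is not.

Take the length as cost and $T=4$. Whatever $k$ is, the algorithm only sees sentences of length at most 20. The window of $e_k$ starts as $b\,e_k$, and the sentence $d_ke_ka$ shrinks it to $e_k$. The inner filler $f_ke_{k-1}$ of this window then shrinks the window $d_{k-1}e_{k-1}a$ to $e_{k-1}$, and so on down to $e_0$. Each stage passes on the fact that $m$ is not an inner loop. In the end $e_0m$ fails the test of $e_0$, although for large $k$ no context in the data distinguishes it from $e_0$.

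## 5. Learning from tagged text

It remains to obtain $E$ from the examples. Logarithms are in base 2, and the numerical parameters are given to the learner.

**Theorem 9.** *Let an oriented stochastic LDG satisfy H1–H3, and let $0<\zeta,\delta<1$. From*

$$M=O\!\Big(\mu^{-5}\,(\ell^2+\gamma^{-2}+\zeta^{-2})\,\log\frac{2\ell}{\mu\delta}\Big)$$

*examples, and in time polynomial in their total length, one computes the following with probability at least $1-\delta$:*

1. *a context-free grammar that generates exactly $L$, up to a renaming of the productions, together with the tag of each production;*
2. *weights on the productions whose product over any reading $w$ is within a factor $2^{\zeta|w|}$ of $\Pr(w)$.*

*In particular, the tag language is identified exactly, and context-free parsing returns the reading of every sentence.*

*Proof.* Put

$$T=\lceil\log(1/\mu)\rceil+3,\qquad \nu=2^{-5T}\ge2^{-20}\mu^5,\qquad \xi=\tfrac1{16}\min(\zeta,1/\ell).$$

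By H1, tag strings and readings correspond one to one. Call them *frequent* if they have length at most $5T\ell$ and empirical frequency at least $\nu/2$. With probability at least $1-\delta$, the following hold.

(a) Every reading of probability at least $\nu$ and length at most $5T\ell$ is frequent. The frequency of every frequent reading is within a factor $2^\xi$ of its probability.

(b) At each position of each frequent reading, the empirical distribution of words is within $\gamma/5$ of the true one in the maximum norm.

For (a), apply the multiplicative Chernoff bound to the at most $4/\nu$ readings of probability at least $\nu/4$. Pack the other readings into $O(1/\nu)$ groups of mass at most $\nu/4$. By the same bound, no group reaches frequency $\nu/2$.

For (b), condition on the tag strings drawn. There are at most $10T\ell/\nu$ positions, each with at least $M\nu/2$ independent words. The inequality of Dvoretzky, Kiefer and Wolfowitz (Massart, 1990) says that $k$ draws give a distribution function uniformly within $t$, except with probability $2\exp(-2kt^2)$. Order $W$ arbitrarily and take $t=\gamma/10$. The stated $M$ suffices for both (a) and (b).

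*Naming the productions.* Give two positions the same name when they have the same tag and their empirical distributions are within $\gamma/2$. By (b) and H2, this happens exactly when they use the same production. We now know the frequent readings. By H3, every production occurs in one of them.

*Estimating the weights.* For each frequent $w$, let $b(w)$ be a rational within $\xi$ of minus the logarithm of its frequency. By linear programming, find $c_0:P\to\mathbb Q_{\ge0}$ such that $|c_0(w)-b(w)|\le2\xi$ for all frequent $w$. The program is feasible, because $-\log\pi$ satisfies it. The error

$$\Delta(x)=\sum_i\big(c_0(x_i)+\log\pi(x_i)\big)$$

is additive, and $|\Delta(w)|\le4\xi$ on frequent readings.

We extend this bound to all readings. Call *witnesses* the readings of H3. For each $X\ne S$, fix an $X$-constituent of a witness, and let $\Delta_X$ be its error. Put $\Delta_S=0$.

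Every $X$-constituent $x$ of a witness satisfies $|\Delta(x)-\Delta_X|\le8\xi$. For $X=S$ this is clear. Otherwise, replacing $x$ by the fixed constituent gives a reading of probability at least $\mu^2$ and length at most $2\ell$. Both this reading and the witness are frequent, and the bound follows.

Each production $\sigma$ heads a constituent of some witness. If its left-hand side is $X$ and its dependents are $X_1,\dots,X_k$, we get

$$\Big|\Delta(\sigma)+\sum_i\Delta_{X_i}-\Delta_X\Big|\le8\xi(k+1).$$

Summing over the nodes of a derivation cancels the terms $\Delta_X$. Hence $|\Delta(w)|\le16\xi|w|$ for every $w\in L$. This proves item 2, with the weights $2^{-c_0(\sigma)}$.

*Applying Theorem 7.* Put $c(\sigma)=c_0(\sigma)+2/\ell$. Every reading satisfies

$$-\log\Pr(w)+\frac{|w|}{\ell}\ \le\ c(w)\ \le\ -\log\Pr(w)+\frac{3|w|}{\ell}.$$

So witnesses cost at most $T$. A reading of cost at most $5T$ has probability at least $\nu$ and length at most $5T\ell$, and is therefore frequent. Thus $E$ is known exactly, and Theorem 7 gives item 1. ∎

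Unambiguity served only to label the frequent sentences. It can be traded for a stronger form of separation, at a cost exponential in $\ell$.

**A1** For each production $\sigma$, the tag language has a string of length at most $\ell$ with a position that all its readings label $\sigma$.

**A2** The distributions of the productions of any one tag are *$\gamma$-independent*: $\|\sum_\sigma x_\sigma D_\sigma\|_1\ge\gamma\|x\|_1$ for every real vector $x$.

**Theorem 10.** *Let an oriented stochastic LDG, possibly ambiguous, satisfy A1 and A2, and let all its production probabilities be at least $\pi_0$. Then item 1 of Theorem 9 is obtained, with probability at least $1-\delta$, from $(2|W|/\gamma\pi_0)^{O(\ell)}\log(2/\delta)$ examples, in time polynomial in their total length.*

*Proof.* All distances are in the 1-norm. Put $\kappa=\gamma(\gamma\pi_0/2)^{5\ell}/(200\ell)$. Each tag string of the language of length at most $5\ell$ has probability at least $\pi_0^{5\ell}$, and it carries at most $|W|^{5\ell}$ word strings. With probability at least $1-\delta$, the sample therefore contains all these tag strings and estimates the conditional distribution of their word strings within $\kappa$.

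Fix a tag. Each of its positions in these strings gives a *point*, the empirical distribution of the words at that position. Every point is within $\kappa$ of a convex combination of the $D_\sigma$. By A1, every $D_\sigma$ is within $\kappa$ of a point.

Following Arora *et al.* (2012), put $R=7\kappa/\gamma$. Keep a point $z$ if it is more than $2\kappa$ away from the convex hull of the points at distance at least $R$ from $z$.

A point $z$ within $\kappa$ of $D_\sigma$ is kept. Indeed, the exact value of a point at distance at least $R$ from $z$ puts weight at least $(R-2\kappa)/2$ outside $\sigma$. So does any convex combination of such values. By A2, the hull is at distance at least $\gamma(R-2\kappa)-2\kappa\ge3\kappa$ from $z$.

A point $z$ farther than $R+\kappa$ from every $D_\sigma$ is dropped. The points supplied by A1 are then all at distance at least $R$ from $z$, and their hull comes within $2\kappa$ of $z$.

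The $D_\sigma$ are at least $2\gamma$ apart, and $R+\kappa\le8\kappa/\gamma<\gamma/4$. Group the kept points that lie within $\gamma$ of each other, and choose one in each group. This gives one estimate $\hat D_\sigma$ per production, within $8\kappa/\gamma$ of $D_\sigma$. These estimates are $(\gamma/2)$-independent.

Now take a tag string of length $k\le5\ell$. Its word strings are distributed as $\sum_w x_w\,D_{w_1}\otimes\dots\otimes D_{w_k}$. Here $w$ ranges over the at most $|W|^k$ strings of productions with these tags. The coefficient $x_w$ is at least $\pi_0^{5\ell}$ if $w$ is a reading, and is zero otherwise.

By linear programming, find the vector $\hat x$ that minimizes the distance from $\sum_w\hat x_w\,\hat D_{w_1}\otimes\dots\otimes\hat D_{w_k}$ to the empirical distribution. The vector $x$ achieves a distance of at most $\kappa+8k\kappa/\gamma$. The products of the $\hat D_\sigma$ are $(\gamma/2)^k$-independent, as one sees by treating one coordinate at a time. Hence

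$$\|\hat x-x\|_1\le2\,(2/\gamma)^k\,(\kappa+8k\kappa/\gamma)<\pi_0^{5\ell}/2 .$$

Thresholding $\hat x$ gives the readings of the tag string. We thus know all readings of length at most $5\ell$. Apply Theorem 7 with the length as cost and $T=\ell$. ∎

Text does not always determine the dependencies. Take the sentences $a_ib_i$ for $1\le i\le k$. Each of them may have either word as its head, with no effect on the distribution of examples. These grammars have $2k$ productions, and $k$ annotated sentences are needed to tell them apart. The next result is thus optimal within a factor of two.

**Corollary 11.** *Under the hypotheses of Theorem 9 or Theorem 10, and with the same probability of success, the learner can select at most $|P|$ sentences whose dependency trees let her compute $\Gamma$, up to a renaming of its non-terminals.*

*Proof.* For each $\sigma$, she selects the tag string of a member of $E$ with a position that all its readings label $\sigma$. A tree for this string shows how many left and right dependents $\sigma$ has, and on which side its governor lies, if it has one. This gives the lengths of $\mathrm{pop}(\sigma)$ and $\mathrm{push}(\sigma)$.

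By induction on phrases, the arcs of a reading join exactly the positions that push and pop the same occurrence of a stack symbol. She therefore knows the tree of every member of $E$.

She gives a new name to each left-hand side and to each dependent slot of each production. She merges the left-hand side of $\tau$ with every slot in which $\tau$ is found, and she merges the left-hand sides of all roots. Each merge is correct. None is missing, because every production of $X$ fills every slot of type $X$ in some reading of cost at most $2T$. ∎

## 6. Related works

- Besombes and Marion (2002) and Sakakibara (1992) learn reversible grammars from trees. Nitay *et al.* (2021) learn probabilistic grammars from queries on trees. Theorems 7, 9 and 10 use neither trees nor queries. Reversibility still plays a part: the stacks form an infinite reversible automaton for $L$, and (1) is the merging criterion of Angluin (1982).

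- The stack encoding is essentially that of link grammars (Sleator and Temperley, 1991), and readings are sequences of supertags (Bangalore and Joshi, 1999). Locating a boundary where two continuations part goes back to Harris (1955).

- Kanazawa (1998) and Béchet (2003) identify $k$-valued categorial and link grammars from strings, without polynomial bounds. When all dependents are on the right, $L$ is a very simple language. That case was treated by Yokomori (2003) and Yoshinaka (2009), who do not need all the short strings. Theorem 7 allows dependents and recursion on both sides.

- H2 plays the role of the distinguishability of states in Ron *et al.* (1998) and Clark and Thollard (2004), who learn probabilistic deterministic finite automata.

- Horning (1969) identifies stochastic context-free grammars by enumeration. Later learners from strings require substitutability (Clark and Eyraud, 2007), the NTS property (Clark, 2006), bounded kernels or contexts (Shibata and Yoshinaka, 2016), anchors (Clark and Fijalkow, 2020), or restricted parametric models (Hsu *et al.*, 2012). Clark's result on unambiguous NTS grammars is the closest to Theorem 9. His bound depends on how well the contexts of substrings distinguish them, and Example 8 shows that two short factors of readings may differ only in very long contexts.

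To our knowledge, Theorem 9 is the first polynomial guarantee from unparsed positive examples in which the grammar over tags may be any unambiguous dependency grammar. It requires visible tags and lexical separation, and it is polynomial in $1/\mu$ rather than in the size of the grammar alone. We do not know whether separation can be dispensed with.
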